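\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact Worst-Case Convergence Rates of the Majorize-Minimize Subspace Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorize-Minimize (MM) subspace algorithms minimize, at each iteration, a quadratic majorant of the cost function along a few directions. The rate obtained by Chouzenoux and Pesquet guarantees that the error is asymptotically halved every $O(\kappa\chi)$ iterations, where $\chi$ is the condition number of the Hessian and $\kappa$ measures the looseness of the majorant. When the curvature of the majorant converges, we determine the best dimension-free rate for every Hessian, every limit curvature and every memory length. Over all subspaces containing the gradient, the worst-case number of iterations is, up to absolute constants, the \emph{sum} $\kappa+\chi+\gamma$, where $\gamma$ is an explicit measure of the commutator of the two matrices. If they commute, the rate is exactly $\max\{1-1/\kappa,(\chi-1)/(\chi+1)\}$. When the curvature need not converge, we improve the known decrease by a factor $2-1/\kappa$, which is asymptotically optimal. Both batch and online versions are covered.
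\end{abstract}

{\small \emph{Keywords}: convergence rate, majorization-minimization, subspace algorithms, memory gradient methods, worst-case analysis, online optimization.}

\section{Introduction}

In the MM subspace algorithm \cite{CIM}, the cost function is replaced at each iterate by a tangent quadratic majorant, which is minimized over a subspace containing the gradient. Adding the previous step to the gradient gives the MM Memory Gradient (3MG) algorithm. Convergence has been studied for nonconvex \cite{CJPT}, stochastic \cite{CPsto,SABRINA} and block \cite{CFblock} versions.

Two numbers enter the known rates for strongly convex problems. They are the condition number $\chi$ of the Hessian $H$ at the solution, and the smallest $\kappa$ such that the curvature $A$ of the majorant satisfies $A\preceq\kappa H$. Half-quadratic algorithms, which use the whole space, have local rate $1-1/\kappa$ \cite{AIG,NN}. Steepest descent with exact line search has worst-case rate $(\chi-1)/(\chi+1)$. For general subspaces, Chouzenoux and Pesquet \cite[Proposition 2]{CP} proved that each iteration asymptotically removes at least a fraction $4\chi/(\kappa(\chi+1)^2)$ of the optimality gap. The two sources of slowness are thus multiplied. Generic bounds for MM methods, such as those of \cite{Mairal}, lead to the same product when $A=\kappa H$ with large $\kappa$.

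Finer results are known in two special situations. If the cost is quadratic, $A=\kappa H$, and only the gradient is used, the method is under-relaxed steepest descent \cite{RS}. Its asymptotic behavior is studied in \cite{PWZ,HPWZ}, and the two rates above occur in that line of work for particular relaxation factors. If the cost itself is minimized over the subspace, Kuruzov, Dorofeev and Gasnikov \cite{KDG} have recently shown that a bounded window of past directions does not give acceleration. These works do not describe how a general majorant interacts with a general subspace.

We show that this interaction is additive. The product $\kappa\chi$ can be replaced by $\kappa+\chi+\gamma$, where $\gamma$ vanishes when $H$ and $A$ commute, and there is a matching lower bound for every pair $(H,A)$. A one-step analysis of the cost cannot give this result, since single iterations may be as poor as the product suggests. We use instead a norm adapted to $(H,A)$.

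Some of our tools are borrowed. Combining the orthogonality relations of a subspace search by multipliers follows \cite{DT}. The passage from quadratic constraints to Lyapunov functions and worst-case trajectories comes from robust control \cite{MT,Rantzer,LRP,VSL}. Rotating self-similar trajectories are also used in \cite{KDG}. What is new here is the resulting exact rate for the MM subspace algorithm and, above all, its explicit evaluation.

Section \ref{se:algo} presents the algorithm and a convergence result. Section \ref{se:rate} states the rates and discusses the role of the subspace. The proofs are in the appendices.

\section{MM subspace algorithm}\label{se:algo}

\subsection{Optimization problem}

As in \cite{CP}, the function to be minimized and its approximation at iteration $n\ge1$ are
\begin{equation}\label{e:F}
F(h)=\tfrac12h^\top Rh-r^\top h+\Psi(h),\qquad
F_n(h)=\tfrac12h^\top R_nh-r_n^\top h+\Psi(h).
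\end{equation}
Here $h,r,r_n\in\R^N$, the matrices $R\succ0$ and $R_n\succeq0$ are symmetric, and $\Psi$ is convex and twice continuously differentiable. The batch case is $F_n\equiv F$.

\begin{assumption}\label{a:data}
$r_n\to r$ and $R_n\to R$.
\end{assumption}

After discarding finitely many iterations, we may suppose that $R_n\succeq\eta I$ for all $n$, with $\eta>0$. Let $\hh$ and $\hh_n$ be the minimizers of $F$ and $F_n$. Strong convexity gives $\eta\|\hh_n-\hh\|\le\|\nabla F_n(\hh)\|\to0$ and
\begin{equation}\label{e:drift}
\eta\|\hh_{n+1}-\hh_n\|\le\|r_{n+1}-r_n\|+\|R_{n+1}-R_n\|\,\|\hh_n\|.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $v^*$ is the conjugate transpose of $v$, and $\|v\|_M^2=v^*Mv$.

\subsection{Majorant function}

Let $h_n$ be the current iterate, $g_n=\nabla F_n(h_n)$ and $H_n=\nabla^2F_n(h_n)$. We are given a symmetric curvature matrix $A_n$ such that
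\begin{equation}\label{e:maj}
(\forall h\in\R^N)\quad F_n(h)\le\Theta_n(h):=F_n(h_n)+g_n^\top(h-h_n)+\tfrac12\|h-h_n\|_{A_n}^2 .
\end{equation}
A second-order expansion at $h_n$ shows that $A_n\succeq H_n\succeq\eta I$. In \cite{CP}, $A_n=R_n+B(h_n)$ for some matrix-valued function $B$.

\subsection{Subspace iteration}

Given a matrix $D_n$ of search directions, $h_{n+1}$ is the minimizer of $\Theta_n$ over $h_n+\ran D_n$. The step $d_n=h_{n+1}-h_n$ is characterized by
\begin{equation}\label{e:opt}
d_n\in\ran D_n,\qquad D_n^\top(g_n+A_nd_n)=0 .
\end{equation}
Equivalently, $d_n=-C_ng_n$ with $C_n=D_n(D_n^\top A_nD_n)^\dagger D_n^\top$. In \cite{CP} it is also required that $h_n\in\ran D_n$. We allow this but do not need it.

We say that the algorithm has \emph{memory} $m\ge0$ if $d_{n-1},\dots,d_{n-m}\in\ran D_n$ for all $n>m$. Other directions may be present, so every choice of subspaces has memory $0$. The 3MG algorithm, $D_n=[g_n,d_{n-1}]$, has memory $1$, as does its variant $D_n=[g_n,h_n,d_{n-1}]$ used in \cite{CP}.

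\subsection{Convergence result}

\begin{assumption}\label{a:algo}
There exists $\Lambda>0$ such that, for every $n$, $g_n\in\ran D_n$ and $A_n\preceq\Lambda I$.
\end{assumption}

Assumptions \ref{a:data} and \ref{a:algo} are weaker than those of \cite{CP}. In particular, the increments of $(r_n,R_n)$ need not be summable, and $h\mapsto B(h)h-\nabla\Psi(h)$ need not be bounded.

\begin{proposition}\label{p:conv}
Under Assumptions \ref{a:data} and \ref{a:algo}, $h_n\to\hh$.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:conv}.
\end{proof}

\section{Convergence rate analysis}\label{se:rate}

\subsection{Convergence rate results}

We begin with a single iteration. Let $\kappa_n$ be the largest eigenvalue of $H_n^{-1}A_n$, and let $\chi_n$ be the condition number of $H_n$. According to \cite[Proposition 2]{CP}, the fraction of the optimality gap removed at iteration $n$ is asymptotically at least
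\[
\widetilde\theta_n=\frac{g_n^\top C_ng_n}{g_n^\top H_n^{-1}g_n}\ \ge\ \frac1{\kappa_n}\,\frac{4\chi_n}{(\chi_n+1)^2}.
\]
The next result identifies this fraction.

\begin{proposition}\label{p:step}
Under Assumptions \ref{a:data} and \ref{a:algo}, there is a sequence $\epsilon_n\to0$ such that, whenever $g_n\ne0$,
\[
F_n(h_{n+1})-\inf F_n=\big(1-(1+\epsilon_n)\tau_n\big)\big(F_n(h_n)-\inf F_n\big),
\]
where
\begin{equation}\label{e:tau}
\tau_n=\frac{g_n^\top(2C_n-C_nH_nC_n)g_n}{g_n^\top H_n^{-1}g_n}
\ \ge\ \max\Big\{\widetilde\theta_n,\ \Big(\frac2{\kappa_n}-\frac1{\kappa_n^2}\Big)\frac{4\chi_n}{(\chi_n+1)^2}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{ap:step}.
\end{proof}

Proposition \ref{p:wild} below shows that little more can be said if the curvature varies arbitrarily. We therefore add the following hypothesis.

\begin{assumption}\label{a:curv}
The sequence $(A_n)$ converges to a matrix $A$.
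\end{assumption}

By Proposition \ref{p:conv}, it holds as soon as $A_n=R_n+B(h_n)$ with $B$ continuous at $\hh$. This is the case for constant curvatures and for the usual half-quadratic constructions.

Set $H=\nabla^2F(\hh)$, so that $0\prec H\preceq A$. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $H$, and define
\begin{equation}\label{e:param}
\chi=\frac L\mu,\qquad \kappa=\lambda_{\max}(H^{-1}A),\qquad
\gamma=\max_{v\in\C^N\setminus\{0\}}\frac{|v^*(HA-AH)v|^2}{4\mu\|Hv\|^2\|v\|_A^2}.
\end{equation}
We write $q_{\rm HQ}=1-1/\kappa$ and $q_{\rm SD}=(\chi-1)/(\chi+1)$ for the half-quadratic and steepest descent rates.

For a window $\xi=(e_1,e_0,\dots,e_{-m})\in(\C^N)^{m+2}$ of successive errors, the orthogonality relations in \eqref{e:opt} correspond to the quadratic map
\[
Q(\xi)=\Re\Big(\big[He_0,\ e_1-e_0,\ \dots,\ e_{1-m}-e_{-m}\big]^*\big(He_0+A(e_1-e_0)\big)\Big)\in\R^{m+2}.
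\]
Note that $Q(\xi)=Q(\Re\xi)+Q(\Im\xi)$ and $Q(z\xi)=|z|^2Q(\xi)$ for $z\in\C$. For geometric sequences, put
\[
\Phi_m(z,v)=Q(zv,v,\dots,z^{-m}v).
\]
We call a radius $q>0$ \emph{sustainable} if
\begin{equation}\label{e:sust}
0\in\operatorname{conv}\{\Phi_m(z,v):\ z\in\C,\ |z|=q,\ v\in\C^N,\ \|v\|=1\}.
\end{equation}
Let $\varrho_m=\varrho_m(H,A)$ be the supremum of the sustainable radii, with $\varrho_m=0$ if there are none. Clearly $\varrho_{m+1}\le\varrho_m$. The following lemma shows that $\varrho_m$ can be computed by bisection on a linear matrix inequality. We write $\xi^+=(e_1,\dots,e_{1-m})$ and $\xi^-=(e_0,\dots,e_{-m})$.

\begin{lemma}\label{l:lmi}
Let $0\prec H\preceq A$ and $m\ge0$.
\begin{enumerate}
\item We have $q_{\rm HQ}\le\varrho_m<1$, and $\varrho_m$ is sustainable if it is positive.
\item A number $q>0$ satisfies $q>\varrho_m$ if and only if there exist a real matrix $P\succ0$ and $\lambda\in\R^{m+2}$ such that
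\begin{equation}\label{e:lmi}
(\forall\xi)\qquad\|\xi^+\|_P^2-q^2\|\xi^-\|_P^2+\|\xi\|^2\le\lambda^\top Q(\xi).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:lmi}.
\end{proof}

Our first main result says that $\varrho_m$ is the exact worst-case rate.

\begin{theorem}\label{t:exact}\
\begin{enumerate}
\item Suppose that Assumptions \ref{a:data}--\ref{a:curv} hold and that the algorithm has memory $m$. For every $q\in(\varrho_m,1)$, there exists $c>0$ such that
\begin{equation}\label{e:track}
(\forall n\ge1)\qquad\|h_n-\hh_n\|\le c\Big(q^n+\sum_{k=1}^{n-1}q^{n-k}\|\hh_{k+1}-\hh_k\|\Big).
\end{equation}
\item Let $0\prec H\preceq A$ be any pair with $\varrho_m>0$. Consider the batch quadratic problem with Hessian $I_{2m+6}\otimes H$ and constant curvature $I_{2m+6}\otimes A$. It admits a run with memory $m$, satisfying Assumption \ref{a:algo} with subspaces of dimension at most $m+2$, such that $\|h_n-\hh\|=\varrho_m^n$ for every $n$.
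\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:exact}.
\end{proof}

Taking block-diagonal copies of $(H,A)$ does not change the convex hull in \eqref{e:sust}, nor the eigenvalue bounds of \cite{CP}. Thus $\varrho_m$ is the smallest rate that is valid for all subspaces with memory $m$ and is unchanged by this operation. This is the sense in which it is the best dimension-free rate.

Our second main result evaluates $\varrho_0$. Its upper bounds apply to every admissible choice of subspaces.

\begin{theorem}\label{t:sum}
Let $0\prec H\preceq A$.
\begin{enumerate}
\item We have
\begin{equation}\label{e:sum}
\frac{\kappa+\chi+\gamma}{7}\ \le\ \frac1{1-\varrho_0}\ \le\ 6\,(\kappa+\chi+\gamma).
\end{equation}
\item We always have $\varrho_0\ge\max\{q_{\rm HQ},q_{\rm SD}\}$. If $HA=AH$, then
\begin{equation}\label{e:max}
\varrho_0=\max\Big\{1-\frac1\kappa,\ \frac{\chi-1}{\chi+1}\Big\},
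\end{equation}
and this rate is attained in $\R^N$, without taking copies, by $D_n=g_n$.
\item We have
\begin{equation}\label{e:prod}
1-\varrho_0^2\ge\Big(\frac2\kappa-\frac1{\kappa^2}\Big)\frac{4\chi}{(\chi+1)^2}.
\end{equation}
As $\min\{\kappa,\chi\}\to\infty$, there are pairs with parameters $\kappa,\chi$ for which $\gamma\sim\kappa\chi$ and both sides of \eqref{e:prod} are equivalent to $8/(\kappa\chi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:sum}.
\end{proof}

\begin{remark}
Only the commutator can produce the order $\kappa\chi$ when both factors are large. The numerator of $\gamma$ is unchanged if one subtracts from $A$ a symmetric matrix $\widetilde A$ commuting with $H$. Taking $\widetilde A=H$ and using the Cauchy--Schwarz inequality gives
\[
\gamma\le\|A-H\|/\mu\le(\kappa-1)\chi .
\]
Likewise, $-\epsilon A\preceq A-\widetilde A\preceq\epsilon A$ gives $\gamma\le\epsilon^2\kappa\chi$. Hence the order $\kappa+\chi$ persists within a relative distance $\min\{\kappa,\chi\}^{-1/2}$ of any matrix commuting with $H$.
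\end{remark}

\begin{remark}
In the online case, \eqref{e:track} controls the iterates themselves. For instance, let $(r_n,R_n)$ be the empirical means of i.i.d.\ square-integrable data with mean $(r,R)$, and let Assumptions \ref{a:algo} and \ref{a:curv} hold almost surely. The increments of $(r_n,R_n)$ are almost surely $o(n^{-1/2})$. By \eqref{e:drift} and \eqref{e:track}, $\sqrt n\,(h_n-\hh_n)\to0$ almost surely. One subspace step per sample therefore gives the same limit law as exact minimization of $F_n$.
\end{remark}

\subsection{Discussion on the choice of the subspace}

Suppose that $HA=AH$. If $\chi\le2\kappa-1$, then \eqref{e:max} and Lemma \ref{l:lmi}(i) give $\varrho_m=1-1/\kappa$ for every $m$. Any subspace containing the gradient then achieves the worst-case rate of the half-quadratic algorithm, with no $N\times N$ system to solve. The one-step bounds of \cite{CP} leave a gap of order $\chi$ between these methods.

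In the opposite regime, where $\chi$ is much larger than $\kappa$, memory helps, and the gain can be computed.

\begin{proposition}\label{p:3mg}
Let $c_\kappa=2\big(1+\sqrt{2\kappa-1}/\kappa\big)$.
\begin{enumerate}
\item If $HA=AH$, then $\varrho_1<q$ for every $q\in(q_{\rm HQ},1)$ such that
\begin{equation}\label{e:mem}
\chi(1-q)(3-q)<3+q^2+4\sqrt{q^2-q_{\rm HQ}^2}.
\end{equation}
In particular, $\varrho_1\le1-(c_\kappa+o(1))/\chi$ as $\chi\to\infty$ with $\kappa$ fixed.
\item Fix $\kappa>1$. For all large $\chi$, there are a commuting pair in dimension $4$ with parameters $\kappa,\chi$, and initial data $(h_1,d_0)$, for which batch 3MG with constant curvature has rate $1-(c_\kappa+o(1))/\chi$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{ap:3mg}.
\end{proof}

Since $1-q_{\rm SD}\sim2/\chi$, the memory direction multiplies the worst-case speed by $1+\sqrt{2\kappa-1}/\kappa$. This factor is close to $2$ for a tight majorant and close to $1$ for a loose one.

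The situation changes if the curvature does not converge.

\begin{proposition}\label{p:wild}
Fix $\chi>1$ and $c>8\chi/(\chi+1)^2$. Let $F(h)=\frac12\|h\|_H^2$ with $H=\diag(1,1,\chi,\chi)$. For all large $\kappa$, there are curvatures $H\preceq A_n\preceq\kappa H$ and initial data $(h_1,d_0)$ for which 3MG satisfies $F(h_{n+1})=(1-c/\kappa)F(h_n)$ for every $n$.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:3mg}.
\end{proof}

Hence, without Assumption \ref{a:curv}, the last bound in \eqref{e:tau} is asymptotically optimal as $\kappa\to\infty$, including its constant. This holds even along a whole run of 3MG.

\begin{remark}\label{r:iterate}
The slow runs constructed here do not use $h_n$ as a search direction. Whenever $(A_n-H)d_n\neq0$, they can be turned into runs with the same rate which also satisfy the requirement $h_n\in\ran D_n$ of \cite{CP}. This costs one more variable and a vanishing perturbation of the curvature (Appendix \ref{ap:iterate}). It applies to Propositions \ref{p:3mg}(ii) and \ref{p:wild}, and to Theorems \ref{t:exact}(ii) and \ref{t:sum}(ii) when $A\succ H$.
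\end{remark}

\subsection{Batch case}

When $F_n\equiv F$, the sum in \eqref{e:track} vanishes, and
\begin{equation}\label{e:batch}
\limsup_{n\to\infty}\|h_n-\hh\|^{1/n}\le\varrho_m,\qquad
\limsup_{n\to\infty}\big(F(h_n)-\inf F\big)^{1/n}\le\varrho_m^2 .
\end{equation}
As $\varepsilon\to0$, the accuracy $\|h_n-\hh\|\le\varepsilon$ is thus reached within $(6+o(1))(\kappa+\chi+\gamma)\log(1/\varepsilon)$ iterations.

By \eqref{e:prod}, these bounds are strictly better than the batch rate of \cite{CP} whenever $\kappa>1$. For commuting pairs the gain is of order $\min\{\kappa,\chi\}$. For example, if $\kappa=\chi=100$, the factor guaranteed on the cost goes from about $0.9996$ to $0.9801$, which divides the number of iterations by about $50$.

The proof of Theorem \ref{t:exact}(i) is local. Therefore \eqref{e:batch} also holds, under Assumptions \ref{a:algo} and \ref{a:curv}, for a nonconvex $C^2$ cost whose iterates converge to a critical point with positive definite Hessian.

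\section{Conclusion}

For convergent curvatures, we have characterized the worst-case asymptotic rate of the MM subspace algorithm. The looseness of the majorant, the conditioning of the problem and the commutator contribute additively to the number of iterations. The results are asymptotic, and the constant $c$ in \eqref{e:track} is not estimated. The runs attaining $\varrho_m$ may also use one direction besides the gradient and the memory. Whether 3MG alone attains $\varrho_1$ for noncommuting pairs is left open.

\appendix

\section{Proof of Proposition \ref{p:conv}}\label{ap:conv}

Set $G_n=F_n-F_n(\hh)$ and $G=F-F(\hh)$. Since $g_n\in\ran D_n$,
\[
F_n(h_{n+1})\le\Theta_n(h_n-g_n/\Lambda)\le F_n(h_n)-\|g_n\|^2/(2\Lambda).
\]
Strong convexity gives $\|g_n\|^2\ge2\eta(F_n(h_n)-\inf F_n)\ge2\eta G_n(h_n)$. Hence
\[
G_n(h_{n+1})\le(1-\eta/\Lambda)G_n(h_n).
\]
Moreover, $G(h)\ge\frac\eta2\|h-\hh\|^2$ and
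\[
G_n(h)-G(h)=\nabla F_n(\hh)^\top(h-\hh)+\tfrac12(h-\hh)^\top(R_n-R)(h-\hh).
\]
Thus $|G_n-G|\le\epsilon_n(1+G)$ on $\R^N$ for some $\epsilon_n\to0$. It follows that
\[
(1-\epsilon_n)G(h_{n+1})\le(1-\eta/\Lambda)(1+\epsilon_n)G(h_n)+2\epsilon_n .
\]
For large $n$ this is a strict contraction with a vanishing perturbation. So $G(h_n)\to0$ and $h_n\to\hh$.

\section{Proof of Proposition \ref{p:step}}\label{ap:step}

Choose a matrix $U$ whose columns form a basis of $\ran D_n$, with $U^\top H_nU=I$ and $U^\top A_nU=\diag(k_i)$. Then $k_i\in[1,\kappa_n]$ and
\[
C_n=U\diag(1/k_i)U^\top,\qquad 2C_n-C_nH_nC_n=U\diag(2/k_i-1/k_i^2)U^\top .
\]
On $[1,\infty)$, the function $k\mapsto2/k-1/k^2$ is decreasing and is at least $1/k$. Writing $g_n=Uy$, we get $\|g_n\|^2=y^\top U^\top g_n\le\|g_n\|_{H_n}\|U^\top g_n\|$. The Kantorovich inequality then yields
\[
\|U^\top g_n\|^2\ge\frac{\|g_n\|^4}{\|g_n\|_{H_n}^2}\ge\frac{4\chi_n}{(\chi_n+1)^2}\,g_n^\top H_n^{-1}g_n .
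\]
This proves \eqref{e:tau}. Since $\kappa_n,\chi_n\le\Lambda/\eta$, the sequence $(\tau_n)$ is bounded away from zero.

The points $h_n$, $h_{n+1}$ and $\hh_n$ tend to $\hh$, so $\nabla^2F_n-H_n\to0$ uniformly on the segments joining them. As $\|d_n\|\le\|g_n\|/\eta$, Taylor's formula gives
\begin{align*}
F_n(h_n)-F_n(h_{n+1})&=\tfrac12g_n^\top(2C_n-C_nH_nC_n)g_n+o(\|g_n\|^2),\\
F_n(h_n)-\inf F_n&=\tfrac12(1+o(1))\|h_n-\hh_n\|_{H_n}^2=\tfrac12(1+o(1))\,g_n^\top H_n^{-1}g_n .
\end{align*}
Dividing the first line by the second completes the proof.

\section{Proof of Lemma \ref{l:lmi}}\label{ap:lmi}

\subsection{Runs associated with a sustainable radius}\label{ap:runs}

Let $q$ be sustainable. By Carath\'eodory's theorem, after absorbing the weights into the vectors, there are $(z_j,v_j)_{1\le j\le m+3}$ such that
\begin{equation}\label{e:cara}
|z_j|=q,\qquad\sum_j\|v_j\|^2=1,\qquad\sum_j\Phi_m(z_j,v_j)=0 .
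\end{equation}
For $n\in\mathbb Z$, let
\[
h_n=\big(\Re(z_j^nv_j),\Im(z_j^nv_j)\big)_{1\le j\le m+3}\in\R^{(2m+6)N},
\]
so that $\|h_n\|=q^n$. Take $F(h)=\frac12h^\top(I\otimes H)h$, $A_n=I\otimes A$ and $D_n=[g_n,d_n,\dots,d_{n-m}]$. Then \eqref{e:maj} holds, and
\[
D_n^\top(g_n+A_nd_n)=q^{2n}\sum_j\Phi_m(z_j,v_j)=0 .
\]
By \eqref{e:opt}, $(h_n)_{n\ge1}$ is a run with memory $m$. Proposition \ref{p:conv} forces $q<1$.

By compactness in \eqref{e:cara}, the sustainable radii form a closed subset of $(0,\infty)$. Hence $\varrho_m$ is sustainable if it is positive, and $\varrho_m<1$. Finally, if $\kappa>1$ and $Av=\kappa Hv$, then $Hv+(q_{\rm HQ}-1)Av=0$. Thus $\Phi_m(q_{\rm HQ},v)=0$ and $\varrho_m\ge q_{\rm HQ}$. This proves (i).

\subsection{Construction of the norm}

If \eqref{e:lmi} holds, apply it to $\xi=(zv,v,\dots,z^{-m}v)$, for which $\xi^+=z\xi^-$. This gives
\begin{equation}\label{e:outside}
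\lambda^\top\Phi_m(z,v)>0\qquad\text{whenever }|z|\ge q\text{ and }v\ne0 .
\end{equation}
No radius in $[q,\infty)$ is then sustainable, so $q>\varrho_m$ by (i).

Conversely, let $q>\varrho_m$. The convex hull in \eqref{e:sust} is compact and does not contain $0$. So there is $\lambda$ such that $\lambda^\top\Phi_m(z,v)>0$ for $|z|=q$ and $v\ne0$.

We use the strict discrete-time Kalman--Yakubovich--Popov lemma \cite[Theorem 2]{Rantzer}, in the following form. Let $\mathcal A,\mathcal B$ be real matrices, where $\mathcal A$ has no eigenvalue of modulus one. Let $\mathcal M$ be a real quadratic form, extended to complex vectors as a Hermitian form. Suppose that $\mathcal M(x,u)>0$ for all nonzero complex $(x,u)$ such that $\mathcal Ax+\mathcal Bu=e^{i\omega}x$ for some $\omega\in\R$. Then there is a real symmetric $P$ such that, for all nonzero real $(x,u)$,
\[
(\mathcal Ax+\mathcal Bu)^\top P(\mathcal Ax+\mathcal Bu)-x^\top Px<\mathcal M(x,u).
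\]

Take $x=\xi^-$, $u=e_1$, $\mathcal Ax+\mathcal Bu=\xi^+/q$ and $\mathcal M=\lambda^\top Q$. The matrix $\mathcal A$ is nilpotent. The vectors in the hypothesis are exactly the geometric windows with $|z|=q$, so the lemma applies. After multiplying $P$ and $\lambda$ by positive constants, we obtain \eqref{e:lmi} for real $\xi$, hence for complex $\xi$. It remains to check that $P\succ0$.

Extend any real $x_0=(e_0,\dots,e_{-m})\ne0$ by $e_{k+1}=(I-A^{-1}H)e_k$ for $k\ge0$, and let $x_k=(e_k,\dots,e_{k-m})$. The map $Q$ vanishes on each window $(e_{k+1},x_k)$. Thus $q^{-2k}x_k^\top Px_k$ is nonincreasing, and it decreases strictly at the first step. It tends to zero, since $I-A^{-1}H$ has spectral radius $q_{\rm HQ}<q$. Therefore $x_0^\top Px_0>0$.

\section{Proof of Theorem \ref{t:exact}}\label{ap:exact}

Part (ii) is the construction of Appendix \ref{ap:runs} with $q=\varrho_m$.

For (i), take $P$ and $\lambda$ as in \eqref{e:lmi}. For $n>m$, set
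\[
\xi_n=(h_{n+1}-\hh_n,\ h_n-\hh_n,\ \dots,\ h_{n-m}-\hh_n).
\]
We have $g_n=\overline H_n(h_n-\hh_n)$, where
\[
\overline H_n=\int_0^1\nabla^2F_n\big(\hh_n+t(h_n-\hh_n)\big)\,dt\to H
\]
by Proposition \ref{p:conv}. Let $Q_n$ be defined as $Q$, with $(\overline H_n,A_n)$ in place of $(H,A)$. Since $g_n,d_n,\dots,d_{n-m}$ belong to $\ran D_n$, \eqref{e:opt} gives $Q_n(\xi_n)=0$. The coefficients of $Q_n$ converge to those of $Q$. Hence, for large $n$,
\[
\lambda^\top Q(\xi_n)=\lambda^\top(Q-Q_n)(\xi_n)\le\|\xi_n\|^2,
\]
and \eqref{e:lmi} yields $\|\xi_n^+\|_P\le q\|\xi_n^-\|_P$.

Every block of $\xi_{n+1}^--\xi_n^+$ equals $\hh_n-\hh_{n+1}$. Therefore, for large $n$,
\[
\|\xi_{n+1}^-\|_P\le q\|\xi_n^-\|_P+\sqrt{(m+1)\|P\|}\;\|\hh_{n+1}-\hh_n\| .
\]
The first block of $\xi_n^-$ is $h_n-\hh_n$. Iterating the inequality, and enlarging $c$ to cover the first indices, gives \eqref{e:track}.

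\section{Proof of Theorem \ref{t:sum}}\label{ap:sum}

Write $w=1-z$ and $\zeta=v^*HAv$. By \eqref{e:param}, $\gamma$ is the smallest constant such that
\begin{equation}\label{e:im}
(\forall v\in\C^N)\qquad|\Im\zeta|\le\sqrt{\gamma\mu}\,\|Hv\|\,\|v\|_A .
\end{equation}
For $\alpha\in\R$, the scalar product of $(\alpha,1)$ with $\Phi_0(z,v)$ is
\begin{align}
\psi_\alpha(z,v)&=\Re\big((\alpha Hv-wv)^*(Hv-wAv)\big)\label{e:psi1}\\
&=\alpha\|Hv\|^2-\alpha\Re(w\zeta)-\Re(w)\|v\|_H^2+|w|^2\|v\|_A^2 .\label{e:psi2}
\end{align}
If $\psi_\alpha(z,v)>0$ for all $|z|=q$ and $v\neq0$, then $q$ is not sustainable.

\subsection{Lower bounds}

Let $q\in(\varrho_0,1)$, and take $\lambda=(\lambda_1,\lambda_2)$ from Lemma \ref{l:lmi}. Setting $e_0=0$ in \eqref{e:lmi} shows that $\lambda_2>0$. With $\alpha=\lambda_1/\lambda_2$, \eqref{e:outside} says that $\psi_\alpha(z,v)>0$ for $|z|\ge q$ and $v\ne0$.

If $Hv=\sigma v$, then \eqref{e:psi1} vanishes at $z=1-\alpha\sigma$. Hence $|1-\alpha\mu|<q$ and $|1-\alpha L|<q$. This implies $q>q_{\rm SD}$ and $\alpha\mu>1-q>0$.

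Next take $w=it$ with $t\in\R$, so that $|z|\ge1$. Then \eqref{e:psi2} gives
\[
(\forall t\in\R)\qquad\alpha\|Hv\|^2+\alpha t\Im\zeta+t^2\|v\|_A^2>0 .
\]
The discriminant is negative for every $v\ne0$, so $\alpha\mu\gamma\le4$, and thus $(1-q)\gamma\le4$. Letting $q\downarrow\varrho_0$ and using Lemma \ref{l:lmi}(i), we get
\begin{equation}\label{e:lower}
\frac1{1-\varrho_0}\ge\max\Big\{\kappa,\ \frac{\chi+1}2,\ \frac\gamma4\Big\}.
\end{equation}
This proves the lower bounds in (i) and (ii).

\subsection{Control of $\Re\zeta$ by the commutator}

\begin{lemma}\label{l:re}
Let $T,G$ be real symmetric matrices and $a,b\ge0$. Suppose that $0\prec T\preceq I$, $G\preceq aT^{-1}$, and $|\Im(x^*TGx)|\le b\|x\|\|x\|_T$ for all complex $x$. Then, with $c_0=\sqrt{3\pi/2}$,
\[
(\forall x\in\C^N)\qquad\Re(x^*TGx)\le(a+c_0b)\|x\|^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat a real unit vector $x$. For $s\ge0$, let $x_s=e^{-sT}x$ and $M_k=M_k(s)=x_s^\top T^kx_s$. Then
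\begin{equation}\label{e:flow}
-\frac{d}{ds}\,x_s^\top TGx_s=2x_s^\top TGTx_s+E(s),\qquad E(s)=x_s^\top(T^2G-TGT)x_s .
\end{equation}
The first term on the right is at most $2aM_1$, and $\int_0^\infty2M_1\,ds=1$.

To bound $E$, apply the hypothesis to $x_s+itTx_s$ with $t>0$:
\[
t|E(s)|\le b\sqrt{(M_0+t^2M_2)(M_1+t^2M_3)} .
\]
The Cauchy--Schwarz inequalities $M_1^2\le M_0M_2$ and $M_2^2\le M_1M_3$ give $M_1M_2\le M_0M_3$. Choosing $t^2=M_1/M_3$ therefore yields
\[
|E(s)|\le2b\sqrt{M_0M_3}\le2b\sqrt{M_3}.
\]
By diagonalizing $T$, we find $\int_0^\infty(1+s^2)M_3\,ds=\frac12\|Tx\|^2+\frac14\le\frac34$. Hence
\[
\int_0^\infty|E(s)|\,ds\le2b\Big(\frac34\int_0^\infty\frac{ds}{1+s^2}\Big)^{1/2}=c_0b .
\]
Integrating \eqref{e:flow} over $[0,\infty)$ proves the claim.
\end{proof}

We apply the lemma twice, with $G=A/\mu$.
\begin{itemize}
\item Take $T=\mu H^{-1}$ and $x=Hv$. Then $x^*TGx=\overline\zeta$, $G\preceq\kappa T^{-1}$, and $\mu\|v\|_A^2\le\kappa\|x\|_T^2$. By \eqref{e:im}, we may take $b=\sqrt{\gamma\kappa}$.
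\item Take $T=A^{-1/2}HA^{-1/2}$ and $x=A^{1/2}v$. Then $x^*TGx=\zeta/\mu$, $G\preceq\chi T^{-1}$, and $\|Hv\|^2\le L\|x\|_T^2$. By \eqref{e:im}, we may take $b=\sqrt{\gamma\chi}$.
\end{itemize}
With $K_1=\kappa+c_0\sqrt{\gamma\kappa}$ and $K_2=\chi+c_0\sqrt{\gamma\chi}$, we obtain
\begin{equation}\label{e:re}
\Re\zeta\le K_1\|Hv\|^2,\qquad\Re\zeta\le K_2\,\mu\|v\|_A^2 .
\end{equation}

\subsection{Upper bound in (i)}

Let $q\in(0,1)$ and $\delta=1-q^2$. We show that $q$ is not sustainable if $\delta(K_1+K_2+\gamma)<1$. Choose $y>\gamma$ such that $\delta(K_1+K_2+y)\le1$, and set $1/\alpha=\mu(K_2+y)$.

For $|z|=q$ and $v\ne0$, put $X=\|Hv\|$ and $Y=\sqrt\mu\,|w|\,\|v\|_A$. We have $\Re w=(\delta+|w|^2)/2$. Thus \eqref{e:psi2} and \eqref{e:im} give
\[
\frac{\psi_\alpha(z,v)}\alpha\ge X^2-\frac{\delta+|w|^2}2\,S-\sqrt\gamma\,XY+(K_2+y)Y^2,
\qquad S=\Re\zeta+\frac{\|v\|_H^2}\alpha .
\]
From \eqref{e:re}, $\mu\|v\|_H^2\le X^2$ and $\|v\|_H\le\|v\|_A$, we deduce
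\[
\delta S\le\delta(K_1+K_2+y)X^2\le X^2,\qquad|w|^2S\le(2K_2+y)Y^2 .
\]
Consequently,
\[
\frac{\psi_\alpha(z,v)}\alpha\ge\frac12X^2-\sqrt\gamma\,XY+\frac y2Y^2>0,
\]
since $y>\gamma$ and $X>0$. So $q$ is not sustainable.

As $\varrho_0$ is either zero or sustainable, it follows that
\[
\frac1{1-\varrho_0^2}\le K_1+K_2+\gamma\le\Big(1+\frac{c_0}{\sqrt2}\Big)(\kappa+\chi+\gamma)\le3(\kappa+\chi+\gamma).
\]
Here we used $\sqrt\gamma(\sqrt\kappa+\sqrt\chi)\le\sqrt{2\gamma(\kappa+\chi)}\le(\kappa+\chi+\gamma)/\sqrt2$. Since $1+\varrho_0\le2$, this proves \eqref{e:sum}.

\subsection{Commuting case}

In a common orthonormal eigenbasis, write $H=\diag(\sigma_i)$ and $A=\diag(a_i)$. Let $\alpha=2/(L+\mu)$, and set
\[
u_i=1-\sigma_i/a_i\in[0,q_{\rm HQ}],\qquad t_i=1-\alpha\sigma_i\in[-q_{\rm SD},q_{\rm SD}].
\]
Then \eqref{e:psi1} becomes
\[
\psi_\alpha(z,v)=\sum_ia_i|v_i|^2\Re\big((\overline z-t_i)(z-u_i)\big)
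=\sum_ia_i|v_i|^2\Big(\Big|z-\frac{t_i+u_i}2\Big|^2-\Big|\frac{t_i-u_i}2\Big|^2\Big).
\]
The $i$th bracket is positive outside the closed disc whose diameter joins $t_i$ and $u_i$. All these discs lie in $\{|z|\le\max\{q_{\rm HQ},q_{\rm SD}\}\}$. Together with \eqref{e:lower}, this proves \eqref{e:max}.

Now take $F=\frac12\|\cdot\|_H^2$, $A_n=A$ and $D_n=g_n$. The stepsize is $\|g_n\|^2/\|g_n\|_A^2$. If $q_{\rm HQ}\ge q_{\rm SD}$, start from a basis vector with $a_i=\kappa\sigma_i$. Then $h_{n+1}=q_{\rm HQ}h_n$.

Otherwise $\kappa<(\chi+1)/2$. For indices $i,j$ with $\sigma_i=\mu$ and $\sigma_j=L$, we then have $a_i\le\kappa\mu<1/\alpha<a_j$. So there is a gradient $g_1$ supported on $\{i,j\}$ whose stepsize is $\alpha$. The step multiplies the two coordinates by $q_{\rm SD}$ and $-q_{\rm SD}$, which leaves the stepsize unchanged. The rate is therefore $q_{\rm SD}$.

\subsection{Proof of (iii)}

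Inequality \eqref{e:prod} is trivial if $\varrho_0=0$. Otherwise it follows by applying Proposition \ref{p:step} to the run of Appendix \ref{ap:runs} with $q=\varrho_0$, for which $F(h_{n+1})=\varrho_0^2F(h_n)$.

For the second claim, let $\epsilon=\min\{\kappa,\chi\}^{-1/2}$ and
\[
H=\diag(1,\chi),\qquad A=H+(\kappa-1)aa^\top,\qquad a=\big(\sqrt\epsilon,\sqrt{\chi(1-\epsilon)}\big)^\top .
\]
As $a^\top H^{-1}a=1$, this pair has parameters $\kappa$ and $\chi$. Taking $v=(1,it)^\top$ with $t^2=\sqrt{A_{11}}/(\chi\sqrt{A_{22}})$ in \eqref{e:param} gives
\[
\gamma\ge\frac{(\chi-1)^2A_{12}^2}{\big(\sqrt{A_{22}}+\chi\sqrt{A_{11}}\big)^2}.
\]
Here $A_{12}^2\sim\kappa^2\chi\epsilon$, $A_{11}\sim\kappa\epsilon$ and $A_{22}\sim\kappa\chi=o(\chi^2A_{11})$. The right-hand side is thus equivalent to $\kappa\chi$. Since $\gamma\le\kappa\chi$, we get $\gamma\sim\kappa\chi$. Finally, \eqref{e:lower} gives $1-\varrho_0^2\le8/\gamma$, which matches \eqref{e:prod}.

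\section{Proofs of Propositions \ref{p:3mg} and \ref{p:wild}}\label{ap:3mg}

\subsection{Proof of Proposition \ref{p:3mg}(i)}

Keep the notation $\sigma_i,a_i,u_i$ of the commuting case. By \eqref{e:mem}, there is $\alpha>0$ such that
\[
3\alpha\mu>(1-q)(3-q),\qquad3\alpha L<3+q^2+4\sqrt{q^2-q_{\rm HQ}^2}.
\]
The numbers $b_i=1+q^2/3-\alpha\sigma_i$ then satisfy $-\frac43\sqrt{q^2-u_i^2}<b_i<\frac43q$.

Take $\lambda=(\alpha,1,-q^2/3)^\top$, $|z|=q$ and $x=\Re z$. Since $q^2/z=\overline z$, we have $\lambda^\top\Phi_1(z,v)=\sum_ia_i|v_i|^2p_i$, where
\[
p_i=\Re\big((\overline z+z/3-b_i)(z-u_i)\big)=\tfrac23\big((x-u_i)^2+q^2-u_i^2\big)-b_i(x-u_i).
\]
If $x=u_i$, then $p_i>0$ because $u_i<q$. If $x<u_i$, the lower bound on $b_i$ gives
\[
p_i>\tfrac23\Big(u_i-x-\sqrt{q^2-u_i^2}\Big)^2\ge0 .
\]
If $u_i<x\le q$, the upper bound on $b_i$ gives
\[
p_i>\tfrac23\big((q-x+u_i)^2-u_i^2\big)\ge0 .
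\]
Thus $q$ is not sustainable. Condition \eqref{e:mem} remains true when $q$ increases towards $1$, so $\varrho_1<q$. Finally, $\sqrt{1-q_{\rm HQ}^2}=\sqrt{2\kappa-1}/\kappa$. Hence, for $0<c<c_\kappa$, the choice $q=1-c/\chi$ satisfies \eqref{e:mem} for all large $\chi$.

\subsection{A family of trajectories}

Identify $\R^4$ with $\C^2$. Let $F=\frac12\|\cdot\|_H^2$ with $H=\diag(\sigma_1,\sigma_2)=\diag(1,\chi)$. Let $q\in(0,1)$, $\delta=1-q^2$, $\alpha>0$ and $s_j=\alpha\sigma_j$, and suppose that
\begin{equation}\label{e:range}
(1-q)^2\le s_j\le(1+q)^2,\qquad j=1,2 .
\end{equation}
There are then $z_j$ with $|z_j|=q$ and $|1-z_j|^2=s_j$. They satisfy
\[
\Re(1-z_j)=(\delta+s_j)/2,\qquad z_j^2-(1+q^2-s_j)z_j+q^2=0 .
\]
For any $v\in\C^2$, the sequence $h_n=(z_1^nv_1,z_2^nv_2)$ therefore obeys $d_n=q^2d_{n-1}-\alpha g_n$. In particular, $(g_n,d_{n-1})$ and $(g_n,d_n)$ have the same real span. By \eqref{e:opt}, the sequence is a 3MG run as soon as
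\begin{equation}\label{e:two}
g_n+A_nd_n\ \text{ is orthogonal in $\R^4$ to $g_n$ and $d_n$.}
\end{equation}

\subsection{Proof of Proposition \ref{p:3mg}(ii)}

Take $A_n=\diag(k_1\sigma_1,k_2\sigma_2)$ with $(k_1,k_2)=(1,\kappa)$, and put $p_j=\sigma_j^2|v_j|^2$. Condition \eqref{e:two} becomes
\[
\sum_jp_j\big(2-k_j(\delta+s_j)\big)=0,\qquad\sum_jp_j\big(2k_j-1-\delta/s_j\big)=0 .
\]
Let $b=\sqrt{2\kappa-1}>1$ and $s=2(1+b)/\kappa=4(1+b)/(1+b^2)<4$. Set $\alpha=s/\chi$ and $\delta=y/\chi$. The system reads
\[
\begin{pmatrix}2-(y+s)/\chi&-2b-\kappa y/\chi\\[2pt]1-y/s&b^2-y/(s\chi)\end{pmatrix}
\begin{pmatrix}p_1\\p_2\end{pmatrix}=0 .
\]
At $1/\chi=0$, its determinant is $2b(1+b-y/s)$. This has a simple zero at $y=s(1+b)=2c_\kappa$, where the kernel is spanned by $(b,1)$. By the implicit function theorem, for large $\chi$ there is $y=2c_\kappa+o(1)$ for which the system has a solution with $p_1,p_2>0$. Then $q=1-(c_\kappa+o(1))/\chi$. Condition \eqref{e:range} holds for large $\chi$, since $(1-q)^2=O(\chi^{-2})$, $s_1=s/\chi$ and $s_2=s<4$.

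\subsection{Proof of Proposition \ref{p:wild}}

Take $\delta=c/\kappa$, $\alpha=\kappa^{-3/2}$ and $v=(1,1/\chi)$. Then \eqref{e:range} holds for large $\kappa$. Put $M_k=v^*H^kv$, so that $M_2^2/(M_1M_3)=4\chi/(\chi+1)^2$.

Fix $n$ and let $(h,g,d)=q^{-n}(h_n,g_n,d_n)$. In the real inner product defined by $H$,
\begin{gather*}
\|h\|_H^2=M_1,\qquad\langle h,g\rangle_H=M_2,\qquad\|g\|_H^2=M_3,\qquad\|d\|_H^2=\alpha M_2,\\
\langle h,d\rangle_H=-\tfrac12(\delta M_1+\alpha M_2),\qquad\langle g,d\rangle_H=-\tfrac12(\delta M_2+\alpha M_3).
\end{gather*}
None of these numbers depends on $n$. Let $p$ be the $H$-orthogonal projection of $h$ onto the span of $g$ and $d$. As $\kappa\to\infty$, $(\delta+\alpha)/\sqrt\alpha\to0$, so the angles of $d$ with $h$ and with $g$ tend to $\pi/2$. Hence $\|p\|_H^2\to M_2^2/M_3$, and
\[
\langle p+d,p+\kappa d\rangle_H=\|p\|_H^2+(\kappa+1)\langle h,d\rangle_H+\kappa\|d\|_H^2\ \to\ \frac{M_2^2}{M_3}-\frac{cM_1}2<0 .
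\]
For large $\kappa$, the vector $d'=-(2p+(\kappa+1)d)/(\kappa-1)$ therefore satisfies $\|d'\|_H\le\|d\|_H$. There is an $H$-self-adjoint contraction $W$ with $Wd=d'$, namely a multiple of an $H$-orthogonal reflection. Set
\[
A_n=H\Big(\frac{\kappa+1}2I+\frac{\kappa-1}2W\Big).
\]
This matrix is symmetric, $H\preceq A_n\preceq\kappa H$, and $g+A_nd=H(h-p)$. So \eqref{e:two} holds, and $F(h_{n+1})=q^2F(h_n)=(1-c/\kappa)F(h_n)$.

\subsection{Adding the iterate to the subspace}\label{ap:iterate}

We justify Remark \ref{r:iterate}. Consider one of the slow runs, with $F=\frac12\|\cdot\|_H^2$, rate $q$ and $(A_n-H)d_n\ne0$. The last condition is clear in Proposition \ref{p:3mg}(ii). In Proposition \ref{p:wild}, it follows from $\|d\|_{A_n-H}^2=(\delta M_1-\alpha M_2)/2>0$. The number
\[
t=-\frac{h_n^\top(g_n+A_nd_n)}{\|d_n\|_{A_n-H}^2}
\]
does not depend on $n$, since its numerator and denominator are both proportional to $q^{2n}$. Define
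\begin{gather*}
F'(h,y)=F(h)+\tfrac\mu2y^2-\mu y,\qquad h_n'=(h_n,1),\\
A_n'=\diag(H,\mu)+[I,\ td_n]^\top(A_n-H)[I,\ td_n].
\end{gather*}
Then $F'$ is minimized at $(0,1)$, $A_n'\succeq\nabla^2F'$, and $A_n'-\diag(A_n,\mu)\to0$. Moreover,
\[
\nabla F'(h_n')+A_n'(h_{n+1}'-h_n')=\big(g_n+A_nd_n,\ -h_n^\top(g_n+A_nd_n)\big).
\]
This vector is orthogonal to the former search directions and to $h_n'$. By \eqref{e:opt}, $(h_n')$ is a run whose subspaces also contain the current iterate, and it has the same rate. When $A_n\equiv A$, the limit pair has the same parameters $\kappa,\chi,\gamma$ as $(H,A)$.

\begin{thebibliography}{99}

\bibitem{CIM}
E.~Chouzenoux, J.~Idier, and S.~Moussaoui, ``A majorize-minimize strategy for subspace optimization applied to image restoration,'' \emph{IEEE Trans. Image Process.}, vol.~20, pp.~1517--1528, 2011.

\bibitem{CJPT}
E.~Chouzenoux, A.~Jezierska, J.-C.~Pesquet, and H.~Talbot, ``A majorize-minimize subspace approach for $\ell_2$-$\ell_0$ image regularization,'' \emph{SIAM J. Imag. Sci.}, vol.~6, pp.~563--591, 2013.

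\bibitem{CPsto}
E.~Chouzenoux and J.-C.~Pesquet, ``A stochastic majorize-minimize subspace algorithm for online penalized least squares estimation,'' arXiv:1512.08722, 2015.

\bibitem{SABRINA}
E.~Chouzenoux and J.-B.~Fest, ``SABRINA: A stochastic subspace majorization-minimization algorithm,'' Optimization Online preprint, 2021.

\bibitem{CFblock}
E.~Chouzenoux and J.-B.~Fest, ``Convergence analysis of block majorize-minimize subspace approaches,'' Optimization Online preprint.

\bibitem{AIG}
M.~Allain, J.~Idier, and Y.~Goussard, ``On global and local convergence of half-quadratic algorithms,'' \emph{IEEE Trans. Image Process.}, vol.~15, pp.~1130--1142, 2006.

\bibitem{NN}
M.~Nikolova and M.~Ng, ``Analysis of half-quadratic minimization methods for signal and image recovery,'' \emph{SIAM J. Sci. Comput.}, vol.~27, pp.~937--966, 2005.

\bibitem{CP}
E.~Chouzenoux and J.-C.~Pesquet, ``Convergence rate analysis of the majorize-minimize subspace algorithm -- Extended version,'' arXiv:1603.07301, 2016.

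\bibitem{Mairal}
J.~Mairal, ``Incremental majorization-minimization optimization with application to large-scale machine learning,'' arXiv:1402.4419, 2014.

\bibitem{RS}
M.~Raydan and B.~F.~Svaiter, ``Relaxed steepest descent and Cauchy-Barzilai-Borwein method,'' \emph{Comput. Optim. Appl.}, vol.~21, pp.~155--167, 2002.

\bibitem{PWZ}
L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky, \emph{Dynamical Search}, Chapman \& Hall/CRC, 2000.

\bibitem{HPWZ}
R.~Haycroft, L.~Pronzato, H.~P.~Wynn, and A.~A.~Zhigljavsky, ``Optimal experimental design and quadratic optimization,'' \emph{Tatra Mt. Math. Publ.}, vol.~39, pp.~115--123, 2008.

\bibitem{KDG}
I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov, ``Forgetting matters: when subspace optimization accelerates without the strong convexity parameter,'' arXiv:2611.00727, 2026.

\bibitem{DT}
Y.~Drori and A.~B.~Taylor, ``Efficient first-order methods for convex minimization: a constructive approach,'' \emph{Math. Program.}, vol.~184, pp.~183--220, 2020.

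\bibitem{MT}
A.~Megretski and S.~Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol.~3, pp.~301--319, 1993.

\bibitem{Rantzer}
A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol.~28, pp.~7--10, 1996.

\bibitem{LRP}
L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, pp.~57--95, 2016.

\bibitem{VSL}
B.~Van Scoy and L.~Lessard, ``Integral quadratic constraints: Exact convergence rates and worst-case trajectories,'' arXiv:1903.07668, 2019.

\end{thebibliography}

\end{document}
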